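# Sharing edges between independent clusters in a network design and routing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing a simple digraph with all indegrees and outdegrees equal to a fixed $p\ge2$, and routing given demands in it, so as to minimize the largest edge load. Suppose the nodes form clusters that exchange no traffic. How much is lost by designing each cluster separately? For clusters of $m$ nodes the worst loss is a factor $\Theta(\log m)$, and two identical clusters suffice to attain it. Joint design comes within a constant factor of an elementary flux bound if the cluster sizes are polylogarithmic in the total number of nodes, or if there are at least $m^2$ identical clusters of size $m$. The flux bound therefore estimates, within a constant factor, the best load achievable with arbitrarily many copies of a cluster. We show that no algorithm, whatever its running time, estimates that load within a factor smaller than $1+1/(220p^3)$.

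*Keywords:* Network design; Multicommodity flows; Flux inequalities; Undecidability

## 1. Introduction

### 1.1. Problem definition

Fix an integer $p\ge2$. A *digraph* may have loops and parallel edges. A *network* is a digraph with neither, in which every indegree and outdegree equals $p$. Let $T=(t_{uv})$ be a nonnegative demand matrix with zero diagonal on $n>p$ nodes. The *load* of a routing of $T$ is the largest total flow on an edge, where a demand may be split among several paths. We write $z(T)$ for the least load over all networks on these $n$ nodes. Computing $z(T)$ is the problem ICONG($p$) of Bienstock and Günlük [5], which comes from lightwave networks [11].

If $T=T_1\oplus\dots\oplus T_k$ is block diagonal, we call the node sets of the blocks *clusters*. When every cluster has more than $p$ nodes, each can be given its own network, so
$$z(T)\le\max_i z(T_i).\tag{1}$$
This is how upper bounds were obtained for the larger test problems in [5, Section 3]. The authors remark that optimal networks often connect different clusters, so that (1) might be a poor bound, but they do not pursue the matter. We ask how poor it can be, and what determines $z(T)$ when there are many clusters.

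Let $T^{(k)}$ be the direct sum of $k$ copies of $T$, and put
$$z^\infty(T)=\inf_k z(T^{(k)}).$$

**Example 1.1.** Let $p=2$ and let $m\ge4$ be even. Let $T$ send one unit from $i$ to $i+1$ for each $i$ modulo $m$. It is noted in [5, Section 1.3] that $z(T)\ge3/4$. Now take two copies, with nodes $(i,0)$ and $(i,1)$. Install both rings, together with the edges $(i,0)\to(i,1)\to(i+1,0)$. Send two thirds of each demand directly and one third over two of the connecting edges. This gives $z(T^{(2)})\le2/3$.

Throughout, logarithms are to base 2. The letter $C$ denotes a constant depending only on $p$, not necessarily the same at each occurrence.

### 1.2. The flux bound

Let $\Delta(T)$ be the largest row or column sum of $T$, and let $d(r)$ be the least $d$ with $p+\dots+p^d\ge r$. Write $t_u^r$ for the $r$th largest entry of row $u$, and set
$$\Phi(T)=\sum_u\sum_r d(r)\,t_u^r,\qquad \beta(T)=\max\left\{\frac{\Delta(T)}p,\ \frac{\Phi(T)}{pn}\right\}.$$
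At most $p^d$ nodes lie at distance $d$ from any node, so the flows on the $pn$ edges add up to at least $\Phi(T)$. Also, each node sends and receives its traffic on $p$ edges. Hence
$$z(T)\ge\beta(T).\tag{2}$$
We call $\beta$ the *flux bound*. It combines the simplest source and flux inequalities of [5], the latter going back to [11]. Observe that $\beta(T^{(k)})=\beta(T)$.

### 1.3. How much can clusters gain by sharing?

We prove three results for every fixed $p\ge2$.

- For clusters of between $p+1$ and $m$ nodes, the worst ratio between the two sides of (1) is $\Theta(\log m)$. Two identical clusters attain this order (Theorem 2.1).
- Inequality (2) is tight up to a constant if all clusters have at most $(\log n)^a$ nodes, with $a$ fixed. The clusters may be dense and may all differ. The same holds for $m^2$ or more copies of any $m$-node matrix, so $\beta(T)\le z^\infty(T)\le C\beta(T)$ for every $T$ (Theorem 3.1).
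- No algorithm distinguishes $z^\infty(T)\le1$ from $z^\infty(T)\ge1+1/(220p^3)$ (Theorem 4.1).

The closest previous work is on demand-aware networks. For the undirected problem of minimizing average path length, Avin, Mondal and Schmid [2] proved an entropy lower bound analogous to (2). They matched it for special classes of demands. One such class is sparse demands, with the network degree allowed to be twelve times the average degree of the demand graph. They treat edge loads in [3]. Figiel, Korhonen, Olver and Schmid [8] reduced the degree needed, and matched the entropy bound up to a constant for all demands when arbitrarily many new nodes may be added. Theorem 3.1 adds no nodes and keeps the degree exactly $p$, even for $p=2$. Section 2 shows that some hypothesis on $T$ is then necessary.

NP-hardness is known for related design problems, including the one in [8] and the throughput model of [4] (see [9]). We know of no earlier study of the gap in (1), or of $z^\infty$. The saving resembles Uhlig's mass production theorem for Boolean circuits [14]. Borrowed techniques are credited where they are used.

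## 2. The loss from separate design

**Theorem 2.1.**

(a) *If every cluster of $T=T_1\oplus\dots\oplus T_k$ has between $p+1$ and $m$ nodes, then $\max_i z(T_i)\le Cz(T)\log m$.*

(b) *For every sufficiently large even $m$ there is an $m$-node matrix $T$ with*
$$\beta(T)\le3,\qquad z(T)\ge\frac{\log m}{4p\log(2p)},\qquad z(T^{(2)})\le C.$$

### 2.1. Grouping nodes

We first show that simplicity and exact degrees cost only a constant factor.

**Lemma 2.2.** *If $T$ can be routed with load $\lambda$ in a digraph on the same nodes with indegrees and outdegrees at most $p$, then $z(T)\le C\lambda$.*

**Proof.** Put $q=2p(p+1)$. If $n<q$, any strongly connected network gives load at most $n\Delta(T)\le np\lambda$. So let $n\ge q$.

Add edges until all degrees equal $p$. Designate as *surplus* every loop, and all but one edge of every other parallel class. Move all flow off the surplus edges. The load is now at most $p\lambda$.

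Call an edge $(x,y)$ *compatible* with a surplus edge $(u,v)$ if $y$ is neither $u$ nor an outneighbor of $u$, and $x$ is neither $v$ nor an inneighbor of $v$. At most $q$ edges are not compatible with $(u,v)$. Replacing a compatible pair by $(u,y)$ and $(x,v)$ preserves all degrees and reduces the number of surplus edges. While there are more than $q$ surplus edges, we can do this with two surplus edges, and no flow is affected.

Now let $(u,v)$ be one of the remaining surplus edges. Since indegrees equal outdegrees, there is a simple path $P$ from $v$ to $u$ using no surplus edge. (It is trivial if $u=v$.) As $pn>n-1+q$, some compatible edge $(x,y)$ is not on $P$. Make the replacement, and send the former flow of $(x,y)$ along $(x,v)$, $P$ and $(u,y)$. The load at most doubles. After at most $q$ such steps we have a network. □

The next lemma lets a group of nodes act as one node of larger degree.

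**Lemma 2.3.** *Partition the nodes into groups of size at most $g$. Let $H$ be a digraph whose nodes are the groups, in which each group $G$ has indegree and outdegree at most $(p-1)|G|$. If the demands between different groups can be routed in $H$ with load $\lambda$, then $z(T)\le Cg(\lambda+\Delta(T))$.*

**Proof.** Join the members of each group in a directed cycle. Attach the edges of $H$ to members so that no node receives more than $p-1$ of them in either direction. Decompose the routing in $H$ into simple paths, and complete each path inside the groups along the cycles. Demands within a group also use its cycle. A cycle edge carries no more than the flow that enters its group or originates there, which is at most $g(p-1)\lambda+g\Delta(T)$. Apply Lemma 2.2. □

### 2.2. A counting bound

A related count is used in [8] to bound the performance of a single host graph chosen in advance. Here we count over all networks.

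**Lemma 2.4.** *Fix nodes $u_1,\dots,u_q$, not necessarily distinct, in a set of $n$ nodes. For a sequence of nodes $v_1,\dots,v_q$, let $T$ be the sum of the unit demands from $u_i$ to $v_i$, omitting those with $u_i=v_i$. For any $\lambda\ge0$, at most $n^{pn}\,2^q\,(2p)^{pn\lambda}$ sequences give $z(T)\le\lambda$.*

**Proof.** If a network routes $T$ with load at most $\lambda$, then the distances from $u_i$ to $v_i$ sum to at most $L=\lfloor pn\lambda\rfloor$. There are at most $n^{pn}$ networks, and $\binom{L+q}q\le2^{L+q}$ possible lists of distances. Given both, there are at most $p^L$ ways to choose walks of these lengths from the $u_i$. The walks determine the $v_i$. □

**Proof of Theorem 2.1.** (a) We use Valiant's two-phase routing [15]. Write $\Delta=\Delta(T)$. Partition a cluster into $2^h$ groups of two to four nodes, where $h\le\log m$. Let $H$ be the binary de Bruijn digraph on these groups. Its degrees are 2, and each ordered pair of groups is joined by exactly one walk of length $h$. If every such walk carries $2^{-h}$, then every edge carries $h/2$.

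Spread each demand evenly over all groups, and forward it from there to its destination. A group sends and receives at most $4\Delta$, so the two phases together give load at most $4\Delta h$. By Lemma 2.3, $z(T_i)\le C\Delta\log m$. Finally, $\Delta\le pz(T)$.

(b) Choose uniformly and independently $p$ permutations $\sigma_1,\dots,\sigma_p$ of the $m$ nodes, and a bijection $\mu$ from the first half of the nodes to the second. Send one unit from $u$ to each $\sigma_j(u)\ne u$, and one unit to $\mu(u)$ when this is defined. Then $\Delta(T)\le p+1$ and $\Phi(T)\le2(p+1)m$, so $\beta(T)\le3$.

The number of choices is $(m!)^p(m/2)!\ge m^{(p+1/2)m}2^{-Cm}$. Apply Lemma 2.4 with $\lambda=\log m/(4p\log(2p))$. At most $m^{(p+1/4)m}2^{Cm}$ choices have $z(T)\le\lambda$, so the lower bound holds with probability tending to 1.

In $T^{(2)}$, form groups of four nodes, each consisting of both copies of some $u$ and both copies of $\mu(u)$. For every node $v$ of $T$ and every $j$, put in $H$ an edge from the group of $v$ to the group of $\sigma_j(v)$. This edge carries at most two units, one for each copy. The degrees of $H$ are $2p\le4(p-1)$, and Lemma 2.3 gives $z(T^{(2)})\le C$. □

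## 3. Attaining the flux bound

**Theorem 3.1.** *Let $T$ have $n$ nodes.*

(a) *For every $a\ge1$ there is a constant $C_a$, depending only on $a$ and $p$, such that $z(T)\le C_a\beta(T)$ whenever every cluster has at most $(\log n)^a$ nodes.*

(b) *If $T$ consists of $k\ge m^2$ copies of an $m$-node matrix, then $z(T)\le C\beta(T)$.*

*For rational $T$ and fixed $a$ and $p$, solutions meeting these bounds can be found in polynomial time.*

We first route many copies of one cluster. We then reduce arbitrary small clusters to pieces so small that most of them occur many times.

### 3.1. Identical clusters

**Lemma 3.2.** *If $\beta(T)\le1$, then $\sum t_{uv}\log(1/t_{uv})\le Cn$, where the sum is over the positive entries.*

**Proof.** Let $t=t_u^r>0$. If $t\ge r^{-4}$, then $r\le p^{2d(r)}$ gives $t\log(1/t)\le8\,t\,d(r)\log p$. Otherwise $t\log(1/t)\le2\sqrt t\le2r^{-2}$. So the sum is at most $8\Phi(T)\log p+4n$, and $\Phi(T)\le pn$. □

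Fix an integer $h\ge0$. A *request* $e$ has a source, a sink (possibly the same node) and a *level* $\ell(e)\in\{0,\dots,h\}$. It asks for a flow of *size* $2^{-\ell(e)}$. A list of requests is *$b$-bounded* if the total size leaving any node, and the total size entering any node, are at most $b$. The *weight* of the list is $\sum_e\ell(e)2^{-\ell(e)}$.

As in [2, 8], we attach a coding tree to each source and each sink. The difference is that a tree node at depth $j$ will serve $2^j$ copies at once.

**Lemma 3.3.** *Take a 1-bounded list of weight $W$ on $s$ nodes. Then $2^h$ disjoint copies of it can be routed with load at most 1 in a digraph with indegrees and outdegrees at most 2, using at most $2^{h+1}(W+s)$ additional nodes.*

**Proof.** Arrange the requests leaving $u$, in order of nondecreasing level, as consecutive subintervals of $[0,1)$ starting at 0. Request $e$ occupies a dyadic interval, named by a binary word $\alpha(e)$ of length $\ell(e)$. None of these words is a prefix of another. Define words $\omega(e)$ in the same way from the requests entering each node.

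Name the copies by binary words $c$ of length $h$. Create a node $[u,x,y]^+$ whenever $x$ is a prefix of $\alpha(e)$ for some $e$ leaving $u$, and $y$ is a word of length $h-|x|$. Create nodes $[v,x,y]^-$ similarly, from the words $\omega(e)$ of requests entering $v$. Both $[u,\emptyset,c]^+$ and $[u,\emptyset,c]^-$ denote the original node $u$ of copy $c$.

Let $e$ go from $u$ to $v$ and have level $\ell$. Write $\alpha_j$ and $\omega_j$ for the prefixes of length $j$ of its two words, and $c_j$ for $c$ with its first $j$ digits deleted. In copy $c$ we route $e$ along
$$[u,\alpha_0,c_0]^+,\ \dots,\ [u,\alpha_\ell,c_\ell]^+,\ [v,\omega_\ell,c_\ell]^-,\ \dots,\ [v,\omega_0,c_0]^-.$$
The edges of the digraph are the ordered pairs that are consecutive on some route.

*Degrees.* A node $[u,x,y]^+$ with $x\ne\emptyset$ has two predecessors, one for each value of the digit just deleted. If $x=\alpha(e)$ for some $e$, the node $[u,x,y]^+$ has one successor. Otherwise it has at most two, corresponding to $x0$ and $x1$. The minus nodes are symmetric.

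*Load.* If $|x|=j$, the flow leaving $[u,x,y]^+$ comes from the $2^j$ copies whose names end in $y$. Each contributes at most $2^{-j}$, the length of the interval named $x$. Similarly, at most one unit enters a minus node. Every edge leaves a plus node or enters a minus node, so the load is at most 1.

*Number of nodes.* Let $w_j$ be the total size of the requests leaving $u$ with level at least $j$. They fill an interval of length $w_j$ that starts at a multiple of $2^{-j}$, so their words have $\lceil2^jw_j\rceil$ distinct prefixes of length $j$. The number of additional plus nodes for $u$ is therefore
$$\sum_{j=1}^h\lceil2^jw_j\rceil\,2^{h-j}\le2^h\Bigl(1+\sum_{j=1}^hw_j\Bigr).$$
The last sum is the weight of the requests leaving $u$. Summing over $u$ and over both signs gives the result. □

**Lemma 3.4.** *Take a 1-bounded list of weight at most $N$ on $N$ nodes. Suppose the nodes split into parts of at most $s$ nodes, with no request between different parts. Suppose the lists on the parts fall into $\theta$ isomorphism classes, where*
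$$\theta s2^h(h+1)\le N.\tag{3}$$
*Then the list can be routed with load at most 1 in a digraph on the same $N$ nodes with indegrees and outdegrees at most 16.*

**Proof.** Add fictitious parts until the size of each class is a multiple of $2^h$. This adds $N'\le\theta s2^h$ nodes and weight $W'\le hN'$, so $N'+W'\le N$ by (3). Apply Lemma 3.3 to the parts of each class, $2^h$ at a time. Apart from the original nodes, this uses at most $N'+2(2N+N'+W')\le7N$ nodes. Merge at most seven of them into each original node, keeping all edges. □

### 3.2. Different clusters

The following is an iterated three-stage Clos decomposition [7]. The balancing argument is due to Melen and Turner [12], and we include it for completeness.

**Lemma 3.5.** *Take a $(1/r)$-bounded list on the node set $Y^r$, where $|Y|=s$. Every request can be replaced by a chain of $2r-1$ consecutive requests of the same level, with the following property. For each $j$, the $j$th requests of the chains form a 1-bounded list, and there is one coordinate outside which the source and sink of each of these requests agree.*

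**Proof.** We show by induction on $r$ that a $b$-bounded list with sizes at most $\sigma$ yields lists that are $(b+(r-1)\sigma)$-bounded. Taking $b=\sigma=1/r$ then proves the lemma. The case $r=1$ is trivial.

Write nodes as $(x,y)\in Y^{r-1}\times Y$. For each $x$, sort the requests with source in $\{x\}\times Y$ by nonincreasing size. Cut them into batches of $s$, the last possibly smaller. Do the same for sinks. The requests are now the edges of a bipartite multigraph between source batches and sink batches, with maximum degree at most $s$. By König's edge-coloring theorem they can be colored by elements of $Y$ so that no batch repeats a color. Replace a request from $(x,y)$ to $(x',y')$ of color $y''$ by the chain
$$(x,y)\to(x,y'')\to(x',y'')\to(x',y').$$

Consider the requests of one color with source in $\{x\}\times Y$. The one in the first batch has size at most $\sigma$. Each later one has size at most the average of the preceding batch. Their total size is thus at most $\sigma+sb/s=b+\sigma$. The same holds for sinks, so all three lists are $(b+\sigma)$-bounded. Apply the induction hypothesis to the middle list on each set $Y^{r-1}\times\{y''\}$. □

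**Proof of Theorem 3.1.** We may assume $T\ne0$, and scale so that $\beta(T)=1$. Then $\Delta(T)\le p$. We may also assume $n$ is large, since any strongly connected network gives load at most $np$.

In case (a) put $m=\lfloor(\log n)^a\rfloor$. In case (b) put $a=1$; here we may assume $m>\log n$, as otherwise (a) applies. In both cases $m$ is large, and each row and column has at most $m$ positive entries. Set
$$r=\lceil3a\rceil,\qquad g=112(2r-1),\qquad h=\lceil\tfrac32\log m\rceil.$$

In case (a), combine the clusters greedily into *blocks* of between $m$ and $3m$ nodes. In case (b), the blocks are the copies. Split each block into groups of between $g$ and $2g$ nodes, treating all copies alike in case (b). If $N$ is the number of groups, then $n\le2gN$.

Let $\lambda\ge p$ be a constant. For each positive $t_{uv}$, make a request from the group of $u$ to the group of $v$. Its size is the least power of two that is at least $\max\{t_{uv}/\lambda,\,2^{-h}\}$. The total size leaving or entering a group is at most $2g(2p/\lambda+m2^{-h})$. By Lemma 3.2, the weight is at most
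$$\frac2\lambda\sum t_{uv}\log\frac\lambda{t_{uv}}+nmh2^{-h}\le n\left(\frac{2(p\log\lambda+C)}\lambda+mh2^{-h}\right).$$
Since $mh2^{-h}\to0$, we can fix $\lambda$, depending only on $a$ and $p$, so that for large $n$ the list is $(1/r)$-bounded and has weight at most $N$.

It now suffices to route this list with load at most 1 in a digraph on the $N$ groups with degrees at most $g$. The demands between groups can then be routed with load $\lambda$, and Lemma 2.3 gives $z(T)\le Cg(\lambda+p)$.

In case (b), apply Lemma 3.4 with the blocks as parts. Here $\theta=1$ and $s=N/k$. Condition (3) holds because $2^h(h+1)\le m^2\le k$ for large $m$.

In case (a), each block has between $m/(2g)$ and $3m/g$ groups. Put $s=\lceil(3m/g)^{1/r}\rceil$, and add dummy groups until each block has $s^r$ groups. For large $m$ we have $s^r\le7m/(2g)$, so the new number $N_1$ of groups is at most $7N$.

Apply Lemma 3.5 in every block. This gives $2r-1$ lists on the $N_1$ groups. Each is 1-bounded, has weight at most $N_1$, and splits into parts of $s$ groups. A part is described by its number of requests for each source, sink and level, and each such number is at most $2^h$. Hence
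$$\theta\le2^{s^2(h+1)^2}.$$
We have $s\le(\log n)^{1/3}+1$ and $h=O(\log\log n)$. So the left side of (3) is $n^{o(1)}$, while $N_1\ge n/(2g)$, and Lemma 3.4 applies to each list. Superimpose the $2r-1$ digraphs, and merge at most six dummy groups into each real group. The degrees are at most $7\cdot16(2r-1)=g$, as required.

All steps, including those in Lemmas 2.2 and 2.3, take polynomial time. No isomorphism test is needed, since parts can be classified by their descriptions. □

**Notes**

(1) Draw the clusters independently as in the proof of Theorem 2.1(b), with $m\to\infty$ and $m\le(\log n)^a$. Separate design gives load $\Omega(\log m)$ with high probability, while $z(T)\le3C_a$. So the logarithmic loss does not require identical clusters.

(2) The bound $(\log n)^a$ cannot be replaced by $n^\gamma$ for any fixed $\gamma\in(0,1]$. Take $n/m$ clusters of size $m=\Theta(n^\gamma)$. In each, let the demands be the sum of $d=\lceil(p+1)/\gamma\rceil$ random permutations. Then $\beta(T)=O(1)$. There are $(m!)^{dn/m}\ge n^{(p+1)n}2^{-O(n)}$ choices, so Lemma 2.4 gives $z(T)=\Omega(\log n)$ for almost all of them.

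## 4. The value for arbitrarily many copies

By Theorem 3.1, sorting the rows of $T$ is enough to estimate $z^\infty(T)$ within a constant factor. We now show that no algorithm can bring this factor arbitrarily close to 1. Put
$$\epsilon=\frac1{10p^2},\qquad\delta=\frac\epsilon{22p}=\frac1{220p^3}.$$

**Theorem 4.1.** *There is no algorithm that, given a rational matrix $T$ satisfying either $z^\infty(T)\le1$ or $z^\infty(T)\ge1+\delta$, decides which of the two holds.*

We use the following theorem of Slobodskoi [13], in the form stated by Bridson and Wilton [6, Theorem 2.1]. Slobodskoi's work has also been applied to matroid representation [10].

**Theorem 4.2.** *There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word $w$ has a nontrivial image in some finite quotient of $\Gamma$.* □

Large demands will force most edges of the network, a device also used in [8]. The remaining edges will define permutations of the copies, and small demands will force these permutations to satisfy the relations of $\Gamma$.

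### 4.1. The demand matrix

Given $w$, we first change the presentation so that $w$ is a generator and every relator is a product of one, two or three generators, without inverses. To do this, add a generator equal to $w$. Replace each inverse $g^{-1}$ by a new generator $\bar g$, with relator $g\bar g$. Then repeatedly replace a long relator $g_1g_2g_3\cdots$ by the relators $u\bar u$, $g_1g_2\bar u$ and $ug_3\cdots$, where $u$ and $\bar u$ are new generators.

Choose distinct positive integers $n_g$, one for each generator $g$, with $n_g$ at least the number of occurrences of $g$ in the relators. Let $P_g$ be the undirected path on the vertices $(g,j)$, $|j|\le2n_g+1$, in order of $j$. We call these vertices *links*, and call a link *even* or *odd* according to the parity of $j$. Every even link has two odd neighbors. Give each occurrence of $g$ in a relator its own even link $(g,j)$ with $j>0$.

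For every link $A$ create nodes $o_A$ and $i_A$. For every even link $A$ create also a node $y_A$. Define the following *fixed edges*, each with a *slack* $\kappa$.

| Fixed edge | Condition | $\kappa$ |
|---|---|---|
| $(i_A,y_A)$ | $A$ even | 4 |
| $(y_A,o_B)$ | $A$ even, $B$ adjacent to $A$ | 2 |
| $(i_A,o_{A'})$ | $A,A'$ are the links of consecutive letters of a relator | 1 |
| $(o_A,i_A)$ | $A=(w,0)$ | 0 |

We want every $o$-node to have outdegree $p-1$, every $i$-node to have indegree $p-1$, and all other degrees to equal $p$. None of these targets is exceeded so far. The total missing outdegree and the total missing indegree equal the same number $q$, and $q>p$.

Add $q$ nodes, numbered modulo $q$, with edges from $j$ to $j+2,\dots,j+p$. Give each new node one edge from an old node and one edge to an old node, so that all targets are met. These edges are also fixed, with slack 0. The resulting digraph has no loops or parallel edges. Its only edge from an $o$-node to an $i$-node is the one in the last row of the table.

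The matrix $T$ consists of the following demands:

- a *heavy* demand $1-\kappa\epsilon$ from $u$ to $v$, for each fixed edge $(u,v)$ of slack $\kappa$;
- a *light* demand $2\epsilon$ from $o_A$ to $i_B$, for each even link $A$ and each neighbor $B$ of $A$;
- a *light* demand $\epsilon$ from $o_{A_1}$ to $i_{A_l}$, for each relator, where $A_1,\dots,A_l$ are its links.

### 4.2. Networks and finite quotients

**Lemma 4.3.** *If $w$ is nontrivial in a finite quotient $Q$ of $\Gamma$, then $z(T^{(|Q|)})\le1$.*

**Proof.** Index the copies by $c\in Q$, and install the fixed edges in every copy. For each generator $g$ and each $c$, add the edges
$$(o_A,c)\to(i_A,cg)\quad(A\in P_g\text{ even}),\qquad(o_B,cg)\to(i_B,c)\quad(B\in P_g\text{ odd}).$$
All degrees are now $p$. There are no parallel edges, because $cw\ne c$.

Send each heavy demand along its own edge. Send each demand of size $2\epsilon$ along
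$$(o_A,c),\ (i_A,cg),\ (y_A,cg),\ (o_B,cg),\ (i_B,c).$$
Send the demand of a relator $g_1\cdots g_l$ along
$$(o_{A_1},c),\ (i_{A_1},cg_1),\ (o_{A_2},cg_1),\ \dots,\ (i_{A_l},cg_1\cdots g_l),$$
which ends in copy $c$. A fixed edge of slack $\kappa$ carries light flow $\kappa\epsilon$, and every other edge carries at most $5\epsilon$. □

**Lemma 4.4.** *If $z(T^{(k)})\le1+\delta$ for some $k$, then $w$ is nontrivial in a finite quotient of $\Gamma$.*

**Proof.** Take a network, and a routing on simple paths, with load at most $1+\delta$.

*Step 1: the fixed edges are present in every copy.* Each node has $p$ fixed edges in at least one direction. So it is the source, or the sink, of heavy demands totaling at least $p(1-4\epsilon)$. The flow passing through it is therefore at most $p(4\epsilon+\delta)\le5p\epsilon$. If a fixed edge $(u,v)$ were absent, its whole demand would pass through the $p$ outneighbors of $u$. This would give $1-4\epsilon\le5p^2\epsilon=1/2$, which is false.

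The other edges, which we call *free*, thus match the $o$-nodes with the $i$-nodes. Consider the links of all $k$ copies together. The free edges are the pairs $(o_A,i_{\varphi(A)})$, for some permutation $\varphi$ of these links.

Let $R$ be a set of at most 21 nodes that no free edge leaves, and let $\kappa(R)$ be the total slack of the edges leaving it. The heavy demands leaving $R$ correspond exactly to these edges, of which there are at most $21p$. Comparing demand with capacity gives
$$\text{light demand leaving }R\ \le\ \epsilon\kappa(R)+21p\delta\ <\ \epsilon(\kappa(R)+1).\tag{4}$$

*Step 2: $\varphi$ preserves parity.* Suppose $A$ is even and $\varphi(A)$ is odd. Then $R=\{o_A,i_{\varphi(A)}\}$ has $\kappa(R)=0$. At least one of the two demands of size $2\epsilon$ from $o_A$ leaves $R$, contradicting (4). So $\varphi$ permutes the even links, and hence also the odd links.

*Step 3: each generator permutes the copies.* For even $A$, define the seven-node set
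$$R(A)=\{o_A,\ i_{\varphi(A)},\ y_{\varphi(A)}\}\cup\{o_{B'},\ i_{\varphi(B')}:B'\text{ adjacent to }\varphi(A)\}.$$
No free edge leaves $R(A)$. The only edge of positive slack that can leave it is an edge of slack 1 out of $i_{\varphi(A)}$. By (4), no demand of size $2\epsilon$ leaves $R(A)$. Hence, for each neighbor $B$ of $A$, the link $\varphi^{-1}(B)$ is adjacent to $\varphi(A)$.

Consider the bijection that equals $\varphi$ on even links and $\varphi^{-1}$ on odd links. It takes adjacent links to adjacent links, so it is an automorphism of the finite graph formed by all copies of the paths $P_g$. Paths of different generators have different lengths. The automorphism therefore takes copy $c$ of $P_g$ to some copy $\pi_g(c)$ of $P_g$, either preserving every index $j$ or reversing every sign. Each $\pi_g$ is a permutation of the $k$ copies.

In particular, $\varphi$ takes the link $(w,0)$ of copy $c$ to the link $(w,0)$ of copy $\pi_w(c)$. The corresponding free edge cannot be parallel to the fixed edge at $(w,0)$. Thus $\pi_w(c)\ne c$.

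*Step 4: the relations hold.* Take a relator $g_1\cdots g_l$ with links $A_1,\dots,A_l$, and a copy $c_0$. Put $c_t=\pi_{g_t}(c_{t-1})$, and let $\hat A_t$ be the link $A_t$ of copy $c_{t-1}$. Then $\varphi(\hat A_t)$ lies in copy $c_t$, and is either $A_t$ or its mirror image. Let $t^*$ be the first $t$ for which it is the mirror image, with $t^*=l$ if there is none. Put
$$R=R(\hat A_1)\cup\dots\cup R(\hat A_{t^*}).$$

For $t<t^*$, the edge of slack 1 out of $i_{\varphi(\hat A_t)}$ ends at $o_{\hat A_{t+1}}\in R$. For $t=t^*$ there is no such edge, since the link either has negative index or belongs to the last letter. So $\kappa(R)=0$, and $|R|\le21$. By (4), $R$ contains the sink of the relator's demand in copy $c_0$, namely the node $i_{A_l}$ of that copy.

The only $i$-nodes of even links in $R$ are the nodes $i_{\varphi(\hat A_t)}$ with $t\le t^*$. The links $A_t$ are distinct and have positive indices, so the sink must be the node with $t=l$. It follows that $c_l=c_0$.

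Thus $g\mapsto\pi_g$ defines a right action of $\Gamma$ on the $k$ copies, in which $w$ acts nontrivially. □

**Proof of Theorem 4.1.** The matrix $T$ can be computed from $w$. If $w$ is nontrivial in some finite quotient, then $z^\infty(T)\le1$ by Lemma 4.3. Otherwise $z^\infty(T)\ge1+\delta$ by Lemma 4.4. An algorithm distinguishing these cases would contradict Theorem 4.2. □

**Corollary 4.5.** *There is no computable function $K$ such that every rational $T$ satisfies $\min_{k\le K(T)}z(T^{(k)})\le(1+\delta)z^\infty(T)$.*

**Proof.** The left side would be computable, by enumerating networks and solving linear programs. For the matrices of Section 4.1, it would be at most $1+\delta$ exactly when $w$ is nontrivial in some finite quotient. □

## 5. Concluding remarks

The results bear on how clustered test problems should be read. When the clusters are of polylogarithmic size, the simplest flux bound is always within a constant factor of the optimum, while the upper bound (1) need not be. On a single large random cluster, the flux bound can be too small by a logarithmic factor. Our constants are large, however, and we make no claim about instances of the sizes solved in [5].

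Two questions remain open. The first is whether the flux bound stays tight up to a constant for cluster sizes between polylogarithmic and polynomial in $n$. The second is whether Theorem 4.1 holds when parallel edges are permitted. By Lemma 2.2 the results of Sections 2 and 3 carry over to that model, up to constants, but Step 3 of Lemma 4.4 uses simplicity in an essential way.

## References

[1] V.L. Arlazarov, E.A. Dinic, M.A. Kronrod and I.A. Faradzev, "On economical construction of the transitive closure of a directed graph," *Soviet Mathematics Doklady* 11 (1970) 1209–1210.

[2] C. Avin, K. Mondal and S. Schmid, "Demand-aware network designs of bounded degree," in: *Proceedings DISC* (2017), arXiv:1705.06024.

[3] C. Avin, K. Mondal and S. Schmid, "Demand-aware network design with minimal congestion and route lengths," in: *Proceedings IEEE INFOCOM* (2019).

[4] M. Bentert, C. Avin and S. Schmid, "A separation between optimal demand-oblivious and demand-aware network throughput," arXiv:2605.04699 (2026).

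[5] D. Bienstock and O. Günlük, "Computational experience with a difficult mixed-integer multicommodity flow problem," *Mathematical Programming* 68 (1995) 213–237.

[6] M.R. Bridson and H. Wilton, "The triviality problem for profinite completions," *Inventiones Mathematicae* 202 (2015) 839–874.

[7] C. Clos, "A study of non-blocking switching networks," *Bell System Technical Journal* 32 (1953) 406–424.

[8] A. Figiel, J.H. Korhonen, N. Olver and S. Schmid, "Efficient algorithms for demand-aware networks and a connection to virtual network embedding," in: *Proceedings OPODIS* (2024); see also arXiv:2308.10579.

[9] B.M.R. Gonzalez, "Computing the demand-aware network throughput is NP-hard," arXiv:2612.39041 (2026).

[10] L. Kühne and G. Yashfe, "Representability of matroids by c-arrangements is undecidable," *Israel Journal of Mathematics* 252 (2022) 95–147.

[11] J.-F. Labourdette and A. Acampora, "Logically rearrangeable multihop lightwave networks," *IEEE Transactions on Communications* 39 (1991) 1223–1230.

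[12] R. Melen and J.S. Turner, "Nonblocking multirate networks," *SIAM Journal on Computing* 18 (1989) 301–313.

[13] A.M. Slobodskoi, "Unsolvability of the universal theory of finite groups," *Algebra and Logic* 20 (1981) 139–156.

[14] D. Uhlig, "On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements," *Mathematical Notes* 15 (1974) 558–562.

[15] L.G. Valiant, "A scheme for fast parallel communication," *SIAM Journal on Computing* 11 (1982) 350–361.
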